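\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rsep}{r_{\mathrm{sep}}}
\newcommand{\rdig}{r_{\mathrm{dig}}}

\begin{document}

\title{The Exact Worst-Case Price of Separation in Secure Semantic Communication Over Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much bandwidth can be lost by separating source coding, encryption and channel coding in secure semantic communication. A finite-alphabet memoryless source is sent, within given distortions, over a discrete memoryless channel to one legitimate receiver, which shares a rate-limited key with the encoder. A bipartite graph specifies which attributes of the source are to be hidden from which of several non-colluding eavesdroppers. Secrecy is measured by normalised equivocation, and no receiver has side information. We prove that the worst-case ratio between the minimum bandwidths of separated and joint coding, over all sources, channels and requirements, is exactly one plus the matching number of the graph. If full secrecy is required on every edge, it is exactly one plus the uniquely restricted matching number. For the single-eavesdropper model of Kozlov, Mirmohseni and Tafazolli the worst-case ratio is 2, so their question whether separation is asymptotically optimal has a negative answer for general wiretap channels. The upper bound converts an arbitrary joint code into a separated code with the same key rate. The lower bound is approached by systems with a weak main channel and low-fidelity reconstruction. In these systems uncoded transmission is perfectly secret without a key, while every code whose encoder can predict the receiver's output pays almost the whole factor.
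\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ecure} communication systems are usually built from three modules: a compressor, a cipher and a channel code. Semantic communication departs from this design in two ways. It favours joint source-channel coding (JSCC), and it often asks that only certain attributes of the data be kept secret. A designer therefore needs to know how much is lost by keeping the three modules when secrecy is selective.

Kozlov, Mirmohseni and Tafazolli \cite{kozlov2025} gave this problem an information-theoretic form. Their source has a semantic part $S$ and an observed part $U$, each with its own distortion and equivocation constraints, and it is sent over a general wiretap channel with the help of a secret key. They derived converse and achievability bounds and left open whether source coding, encryption and channel coding can be separated without asymptotic loss.

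We show that they cannot, and we find the exact worst-case loss. We do so in a wider model, with any finite number of attributes and of eavesdroppers, where the answer is a combinatorial quantity. Join an attribute to an eavesdropper whenever the former is to be protected from the latter. Let $r^*$ and $\rsep$ be the smallest numbers of channel uses per source symbol for joint and for separated codes. Then
\begin{equation}
\sup \frac{\rsep}{r^*} = 1+\text{(size of a maximum matching of the graph)},
\label{eq:headline}
\end{equation}
where the supremum is over all finite-alphabet memoryless sources and channels, key rates, and distortion and equivocation levels. Thus the loss is finite for every graph, but no bound holds for all graphs, although there is only one legitimate receiver and no side information.

The loss has a simple cause. An uncoded source component can do two jobs at once: it conveys data to the legitimate receiver, and it is noise that masks the other components. A codeword that a weak receiver can decode is also decoded by a strong eavesdropper who sees it, and then it masks nothing. In the worst case, a separated system must therefore use one stretch of channel time for the data and further stretches for secrecy.

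\subsection{Related Works}
Wiretap coding originates with Wyner \cite{wyner1975} and Csisz\'ar and K\"orner \cite{csiszar1978}, and several non-colluding eavesdroppers give a compound wiretap channel \cite{liang2009}. When the whole source is to be protected from one eavesdropper, separation theorems were proved by Yamamoto \cite{yamamoto1997} and Merhav \cite{merhav2008} under ordering assumptions on the channels. Villard, Piantanida and Shamai \cite{villard2014} proved one for arbitrary channels when the legitimate receiver has the less noisy side information. They also showed that uncoded transmission can beat their digital scheme when the eavesdropper has the better side information. Advantages of uncoded or hybrid schemes under distortion-based secrecy criteria appear in \cite{song2015,yu2017}.

Protection of a correlated attribute goes back to Yamamoto \cite{yamamoto1983}, and the semantic source model is due to Liu \emph{et al.} \cite{liu2022}. The works closest to ours are \cite{kozlov2025} and its multimodal sequel \cite{kozlov2026}, both with one eavesdropper. The sequel shows that one key and one wiretap code can serve all attributes together. Its bounds coincide for less noisy channels and leave a gap for general channels.

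Without secrecy constraints, the loss due to separation has been bounded for several multi-receiver problems by Tian, Chen, Diggavi and Shamai \cite{tian2014} and by Mendlovic and Feder \cite{mendlovic2013}. From \cite{tian2014} we borrow the idea of reading a given joint code as a super-source and a super-channel, which makes it unnecessary to know either of the regions being compared.

\subsection{Contributions and Paper Structure}
All results concern finite alphabets, memoryless sources and channels, and normalised equivocation. 1) We determine the worst-case price of separation for every secrecy graph, with any chosen set of edges marked as requiring full secrecy (Theorem~\ref{thm:main}). Formula \eqref{eq:headline} is the case with no marked edges. 2) We prove a converse for all \emph{digital} codes, meaning codes whose encoder can predict the reconstruction, on an explicit family of systems with a weak main channel (Theorem~\ref{thm:converse}). It covers layered, key-dependent and jointly optimised designs. 3) We show how to turn any joint code into a separated code at the stated price, and any digital code into a separated code at no price (Theorem~\ref{thm:direct}).

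Section~\ref{sec:problem} states the problem and the main theorem. Sections~\ref{sec:converse} and~\ref{sec:direct} contain the converse and the achievability scheme. Section~\ref{sec:special} treats special cases, including the model of \cite{kozlov2025}, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}
Logarithms are natural, $H_b$ is the binary entropy function, $[x]^+=\max\{x,0\}$ and $[m]=\{1,\dots,m\}$. Random variables (r.v.s) are written in capitals and their alphabets in calligraphic type. We write $X^t=(X_1,\dots,X_t)$ for a sequence in time and $x(a)$ for coordinate $a$ of a vector-valued symbol $x$. The indicator of an event is $\mathbb{I}\{\cdot\}$.

\section{Problem Statement and Supplementary Results}
\label{sec:problem}

\subsection{Problem Statement}
The source emits independent and identically distributed (i.i.d.) copies of a finite tuple $(V,T_1,\dots,T_m)$. The encoder observes $V^k$, and $T_1,\dots,T_m$ are the \emph{attributes}. The channel $p_{Y,Z_1,\dots,Z_J|X}$ is memoryless with finite alphabets. The legitimate receiver observes $Y^n$, and eavesdropper $j$ observes only $Z_j^n$. We assume that the capacity $C$ of the main channel $p_{Y|X}$ is positive. The encoder and the legitimate receiver share a key $K$, uniform on $\cK$ and independent of the source and the channel noise.

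Fidelity is measured by finitely many functions $d_l:\mathcal V\times\hat{\mathcal V}\to[0,\infty)$, averaged over the block, where $\hat{\mathcal V}$ is finite. A distortion measure that involves the attributes is brought to this form by taking its conditional expectation given $V$ \cite{dobrushin1962}.

\begin{definition}[Secrecy Graph]
A secrecy graph is a pair $\G=(\cE,\cF)$ with $\cF\subseteq\cE\subseteq[m]\times[J]$ and $\cE\neq\emptyset$. An \emph{instance} on $\G$ consists of a source, a channel, distortion measures with levels $D_l$, a key rate $R_k\ge0$, and thresholds $\Delta_{aj}\in[0,H(T_a)]$ for $(a,j)\in\cE$, such that $\Delta_{aj}=H(T_a)$ for $(a,j)\in\cF$. The permitted leakage is $L_{aj}=H(T_a)-\Delta_{aj}$.
\end{definition}

Thus $\cE$ lists the pairs that carry a secrecy constraint, and $\cF$ marks those on which full secrecy is mandatory.

\begin{definition}[Achievable Bandwidth]
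\label{def:achievable}
A $(k,n)$ code consists of an encoder that maps $(V^k,K)$ to $X^n$ and a decoder that maps $(Y^n,K)$ to $\hat V^k$. Both may use private randomness. A number $r$ is achievable if for every $\epsilon>0$ there is a code with $k\ge1/\epsilon$ and
\begin{align}
&n\le k(r+\epsilon),\qquad \log|\cK|\le k(R_k+\epsilon),\qquad \EX d_l(V^k,\hat V^k)\le D_l+\epsilon\quad\text{for all } l,\\
&H(T_a^k|Z_j^n)\ge k(\Delta_{aj}-\epsilon)\quad\text{for all }(a,j)\in\cE. \label{eq:secrecy}
\end{align}
\end{definition}

Condition \eqref{eq:secrecy} is the same as $I(T_a^k;Z_j^n)\le k(L_{aj}+\epsilon)$. The requirement $k\ge1/\epsilon$ does not restrict general codes, since a code can be repeated.

\begin{definition}[Separated Code]
A code is separated if it has the following form. A stochastic source encoder maps $V^k$ to an index $B\in\cB$. A cipher forms $\Psi=\sigma_K(B)$, where each $\sigma_\kappa$, $\kappa\in\cK$, is a permutation of $\cB$. A stochastic channel encoder maps $\Psi$ to $X^n$. A channel decoder maps $Y^n$ to $\hat\Psi$, with $\Pr\{\hat\Psi\ne\Psi\}\le\epsilon$. Finally, $\hat V^k$ is a function of $\sigma_K^{-1}(\hat\Psi)$.
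\end{definition}

\begin{definition}[Digital Code]
A code is digital if the encoder produces, together with $X^n$, a sequence $M\in\hat{\mathcal V}^k$ such that $\Pr\{M\neq\hat V^k\}\le\epsilon$.
\end{definition}

In both definitions $\epsilon$ is the parameter of Definition~\ref{def:achievable}. The digital requirement is Steinberg's common reconstruction condition \cite{steinberg2009}. Every separated code is digital, and so are the schemes of \cite{kozlov2025,kozlov2026}, in which the receiver decodes the indices chosen by the encoder. Let $r^*$, $\rdig$ and $\rsep$ be the infima of the values of $r$ achievable with arbitrary, digital and separated codes, respectively. Then $r^*\le\rdig\le\rsep$.

\subsection{The Price of Separation}

\begin{definition}
\label{def:tau}
Let $\tau(\G)$ be the largest $t$ for which there are edges $(a_1,j_1),\dots,(a_t,j_t)\in\cE$, with distinct $a_i$ and distinct $j_i$, such that
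\begin{equation}
(a_i,j_{i'})\notin\cF\quad\text{whenever } i<i'.
\label{eq:triangular}
\end{equation}
\end{definition}

\begin{theorem}[Price of Separation]
\label{thm:main}
Let $\G$ be a secrecy graph.
\begin{enumerate}
\item[(a)] Every instance on $\G$ satisfies $r^*\le\rdig=\rsep\le(1+\tau(\G))\,r^*$.
\item[(b)] For every $\zeta>0$ there is an instance on $\G$ with $R_k=0$, $r^*=1$ and $\rdig\ge1+\tau(\G)-\zeta$. In this instance uncoded transmission attains $r^*$, and its leakage is exactly zero on every edge with $\Delta_{aj}>0$.
\end{enumerate}
Hence the supremum of $\rsep/r^*$ over the instances on $\G$ with $0<r^*<\infty$, which we call the price of separation, equals $1+\tau(\G)$.
\end{theorem}

Part (b) is proved in Section~\ref{sec:converse} and part (a) in Section~\ref{sec:direct}.

\subsection{Background}
The symbol $o(k)$ refers to a sequence of codes for a fixed instance with $\epsilon\to0$. For digital codes, data processing and Fano's inequality give
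\begin{equation}
H(M|Y^n,K)\le H(M|\hat V^k)=o(k),\qquad H(\hat V^k|M)=o(k).
\label{eq:fano}
\end{equation}
We also use two standard facts.

\begin{lemma}[Soft Covering \cite{cuff2013}]
\label{lem:soft}
Let $(V,\hat V)$ be finite r.v.s and $R>I(V;\hat V)$. Draw at least $e^{NR}$ codewords of length $N$ with i.i.d.\ entries from $p_{\hat V}$, and pass a uniformly chosen one through the memoryless channel $p_{V|\hat V}$. The expected total variation distance between the output law, given the codebook, and the i.i.d.\ law of $V^N$ tends to zero as $N\to\infty$.
\end{lemma}

\begin{lemma}[{Continuity of Entropy \cite[Lemma 2.7]{csiszar2011}}]
\label{lem:continuity}
If two laws on an alphabet of size $e^{O(N)}$ have total variation distance $o(1)$, then their entropies differ by $o(N)$.
\end{lemma}

\section{Converse Result}
\label{sec:converse}

We first define the systems on which separation is most expensive.

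\begin{definition}[Parity System]
Fix $J\ge1$ and $\rho,\eta\in(0,1)$, and put $\rho_a=\rho\eta^a$ for $a=0,\dots,J$. The alphabets $\mathcal V,\hat{\mathcal V},\mathcal X,\mathcal Y$ all equal $\{-1,1\}^{\{0,\dots,J\}}$, which has size $q=2^{J+1}$. For $A\subseteq\{0,\dots,J\}$ let $\chi_A(x)=\prod_{a\in A}x(a)$.
\begin{itemize}
\item \emph{Source.} $V$ is uniform and $T_a=V(a)$ for $a=0,\dots,J$. Coordinate $a$ must be reconstructed with Hamming distortion at most $D_a=(1-\rho_a)/2$. No secrecy is required for $T_0$.
\item \emph{Main channel.} The coordinates of $X$ are flipped independently, coordinate $a$ with probability $D_a$.
\item \emph{Eavesdroppers.} At each channel use a set $A\subseteq\{0,\dots,J\}$ is drawn uniformly and independently of everything else. For $j\in[J]$ let $\cN_j=\{\{j\},\{j+1\},\dots,\{J\}\}$. Then $Z_j=(A,\chi_A(X))$ if $A\notin\cN_j$, and $Z_j=(A,0)$ if $A\in\cN_j$.
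\end{itemize}
\end{definition}

In words, eavesdropper $j$ sees a random parity of the input, unless that parity is a single coordinate with index at least $j$. Note that $Z_j$ is a function of $Z_{j+1}$. The capacity of coordinate $a$ of the main channel is $c_a=\log2-H_b(D_a)=\sum_{i\ge1}\rho_a^{2i}/(2i(2i-1))$, so
\begin{equation}
\rho_a^2/2\le c_a\le\rho_a^2,\qquad C=\sum_{a=0}^Jc_a\le q\rho^2.
\label{eq:ca}
\end{equation}

Uncoded transmission, $X=V$ and $\hat V=Y$, meets all the distortion levels with $r=1$ and no key. Since $\chi_A(V)$ is independent of $V(a)$ for $A\ne\{a\}$, it also gives
\begin{equation}
I(T_a^k;Z_j^k)=0\qquad\text{for all } 1\le j\le a\le J\text{ and all }k.
\label{eq:uncoded}
\end{equation}
No code has a smaller bandwidth. Indeed, the binary rate-distortion bound \cite{csiszar2011} and the independence of the coordinates give
\begin{equation}
I(T_a^k;\hat V^k)\ge kc_a-o(k),\qquad nC\ge I(V^k;\hat V^k)\ge\sum_{a=0}^JI(T_a^k;\hat V^k)\ge kC-o(k).
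\label{eq:rd}
\end{equation}

\begin{theorem}[Converse]
\label{thm:converse}
For every $J\ge1$ and $\zeta>0$ there are $\rho,\eta\in(0,1)$ with the following property. Suppose that $r$ is achievable in the parity system by digital codes, with key rate $R_k$ and with leakage at most $L_j$ of $T_j$ to eavesdropper $j$, for each $j\in[J]$. Then
\begin{equation}
r\ge1+\sum_{j=1}^J\left[1-\frac{L_j+R_k}{c_j}\right]^+-\zeta.
\label{eq:converse}
\end{equation}
\end{theorem}

The first term in \eqref{eq:converse} pays for the data. Each further term pays for one eavesdropper, and is the fraction of the required information about $T_j$ that is neither covered by the key nor allowed to leak. Uncoded transmission pays only the first term.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b), given Theorem~\ref{thm:converse}]
Take edges $(a_i,j_i)$, $i\in[\tau]$, as in Definition~\ref{def:tau}, with $\tau=\tau(\G)$, and take the parity system with $\tau$ eavesdroppers. Let attribute $a_i$ be $V(i)$, and give eavesdropper $j_i$ the output $Z_i$. Make all other attributes and eavesdropper outputs constant, and set $R_k=0$. Put $\Delta_{aj}=0$ on the edges of the form $(a_i,j_{i'})$ with $i<i'$, which is allowed by \eqref{eq:triangular}. Put $\Delta_{aj}=H(T_a)$ on all other edges. By \eqref{eq:uncoded} and \eqref{eq:rd}, uncoded transmission meets these constraints and $r^*=1$. Theorem~\ref{thm:converse} with all $L_j=0$ gives $\rdig\ge1+\tau-\zeta$.
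\end{proof}

\subsection{Comparison to Known Results}
The examples in \cite{villard2014,song2015,yu2017} rely on side information at the eavesdropper or on a different secrecy criterion. Theorem~\ref{thm:converse} needs neither, and its gap grows linearly with $J$. With $J=1$, the uncoded operating point lies in the outer bound of \cite{kozlov2026}, as every achievable point does, but the digital scheme behind the inner bound of \cite{kozlov2026} needs almost twice the bandwidth. The gap between those bounds therefore cannot be closed by any refinement of digital coding.

The source and the main channel of the parity system form the classical matched pair for uncoded transmission \cite{gastpar2003}. Lemma~\ref{lem:sampling} below uses the idea of conditioning on randomly sampled coordinates \cite{montanari2008,raghavendra2012}, at two scales as in Tao's entropy regularity lemma \cite{tao2006}.

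\subsection{Proof of Theorem~\ref{thm:converse}}
A message that a weak receiver can decode has small entropy. We show first that an eavesdropper then learns almost everything that her channel can tell her about a fresh symbol from a small random sample of her outputs. This yields one auxiliary r.v.\ for all eavesdroppers at once. We then show that, for any such r.v., the $J+1$ tasks share a single unit of variance.

\subsubsection{Supplementary Results}
By \emph{relabelling time at random} we mean drawing a uniform permutation $\pi$ of $[n]$, independent of everything else, and writing $X_i,Y_i,Z_{j,i}$ for the symbols originally at time $\pi(i)$.

\begin{lemma}[Sampling]
\label{lem:sampling}
For every $J\ge1$ and $\delta\in(0,1)$ there is $\gamma>0$, not depending on $\rho$ or $\eta$, such that the following holds for $n\ge1/\gamma$. Let $G$ be a finite r.v.\ with $G\to X^n\to Z_J^n$ and $I(G;X^n)\le\gamma n$. Relabel time at random. Then there is an integer $t\le\delta n$ such that
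\begin{equation}
W=(G,\pi,X^t,Z_J^t)\quad\text{and}\quad Q_j=(\pi,Z_j^t)
\label{eq:aux}
\end{equation}
satisfy $I(W;Z_{j,n}|Q_j)\le\delta$ for all $j\in[J]$.
\end{lemma}

\begin{proof}
Choose integers $h\ge2(\log q)/\delta$ and $\Lambda\ge1+2J(1+\log q)/\delta$, and let $\gamma=\delta/(2\Lambda^h)$. The numbers $s_i=\Lambda^i\lceil\gamma n\rceil$, $0\le i\le h$, are at most $\delta n<n$. The function $\alpha(t)=H(X_n|G,\pi,X^t)$ is non-increasing and takes values in $[0,\log q]$. Hence some $s=s_i$ with $i<h$ satisfies
\begin{equation}
\alpha(s)-\alpha(\Lambda s)\le\delta/2.
\label{eq:plateau}
\end{equation}
Let $G'=(G,X^s)$. Then $I(G';Z_j^n|\pi)\le I(G';X^n|\pi)\le\gamma n+s\log q\le s(1+\log q)$.

For $s\le t<\Lambda s$, exchanging $\pi(t+1)$ and $\pi(n)$ preserves the law of $\pi$ and does not affect $G'$ or $Z_j^t$. Therefore $I(G';Z_{j,n}|\pi,Z_j^t)=I(G';Z_{j,t+1}|\pi,Z_j^t)$, and the chain rule gives
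\begin{equation}
\sum_{t=s}^{\Lambda s-1}\sum_{j=1}^JI(G';Z_{j,n}|\pi,Z_j^t)\le Js(1+\log q)\le(\Lambda-1)s\,\frac\delta2.
\end{equation}
Fix a $t$ in this range for which the inner sum is at most $\delta/2$, and define $W$ and $Q_j$ by \eqref{eq:aux}. Then $I(G';Z_{j,n}|Q_j)\le\delta/2$ for all $j$. Moreover,
\begin{equation}
I(W;Z_{j,n}|G',Q_j)\overset{(a)}{\le}I(W;Z_{j,n}|G',\pi)\overset{(b)}{\le}I(W;X_n|G',\pi)\overset{(c)}{=}\alpha(s)-\alpha(t)\overset{\eqref{eq:plateau}}{\le}\frac\delta2,
\end{equation}
where (a) holds because $Z_j^t$ is a function of $W$, (b) follows from $W\to X_n\to Z_{j,n}$, and (c) holds because $Z_J^t$ is independent of $(G,\pi,X_n)$ given $X^t$. Since $G'$ is a function of $W$, adding the two bounds proves the lemma.
\end{proof}

For the next lemma, let $W$ be a finite r.v.\ with $W\to X\to(Y,Z_1,\dots,Z_J)$, where the second link is one use of the channel. Let $Q_0,\dots,Q_J,Q_{J+1}=W$ be such that each $Q_j$ is a function of $Q_{j+1}$. Define
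\begin{equation}
\theta_j(A)=\EX[\chi_A(X)|Q_j],\qquad v_j(A)=\EX\big(\theta_{J+1}(A)-\theta_j(A)\big)^2\le1,
\end{equation}
and abbreviate $\theta_j(\{a\})$ and $v_j(\{a\})$ to $\theta_j(a)$ and $v_j(a)$. For each $A$, the sequence $\theta_0(A),\dots,\theta_{J+1}(A)$ is a martingale.

\begin{lemma}[Variance Budget]
\label{lem:budget}
Suppose that $I(W;Z_j|Q_j)\le\delta$ for all $j\in[J]$. Then
\begin{equation}
\sum_{j=0}^Jv_j(j)\le\big(1+q\sqrt{2\delta}\big)^2+2Jq\delta.
\label{eq:budget}
\end{equation}
Moreover, with $\beta=(1-\rho)^{J+1}$, we have for $0\le j\le J$
\begin{equation}
I(W;Y|Q_j)\le\frac{1}{2\beta}\Big[\rho_j^2\big(v_j(j)+J\eta^2\big)+q\rho^2(2\delta+\rho^2)\Big].
\label{eq:bob}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: visible parities are almost determined.} For $j\in[J]$ we have $I(W;Z_j|Q_j)=q^{-1}\sum_{A\notin\cN_j}I(W;\chi_A(X)|Q_j)$. By Pinsker's inequality, each summand is at least $v_j(A)/2$. Thus
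\begin{equation}
\sum_{A\notin\cN_j}v_j(A)\le2q\delta,\qquad j\in[J].
\label{eq:visible}
\end{equation}

\emph{Step 2: probabilities are non-negative.} The Fourier expansion on the cube reads $q\Pr\{X=x|Q_j\}=\sum_A\theta_j(A)\chi_A(x)$. Put
\begin{equation}
\mu(x)=q\Pr\{X=x|Q_1\},\qquad
\ell(x)=\sum_{a=1}^J\big(\theta_{J+1}(a)-\theta_1(a)\big)x(a),\qquad
\xi=\sum_{A\notin\cN_1}\big|\theta_{J+1}(A)-\theta_1(A)\big|.
\end{equation}
By \eqref{eq:visible} and the Cauchy--Schwarz inequality, $\EX\xi^2\le2q^2\delta$. For every $x$ we have $\mu(x)+\xi+\ell(x)\ge q\Pr\{X=x|W\}\ge0$. Let $\bar x$ be $x$ with coordinates $1,\dots,J$ negated and coordinate $0$ unchanged. Since $\ell(\bar x)=-\ell(x)$, we also have $\mu(\bar x)+\xi-\ell(x)\ge0$. Multiplying these two inequalities, as in the proof of the Bhatia--Davis variance bound \cite{bhatia2000}, gives
\begin{equation}
\ell(x)^2\le\big(\mu(x)+\xi\big)\big(\mu(\bar x)+\xi\big)+\ell(x)\big(\mu(\bar x)-\mu(x)\big).
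\end{equation}
Now condition on a value of $Q_1$, and write $\|f\|=\EX[f^2|Q_1]^{1/2}$. The last term has conditional mean zero, because $\mu$ is determined by $Q_1$ and $\EX[\ell(x)|Q_1]=0$. The arithmetic-geometric mean inequality and the triangle inequality then give
\begin{equation}
\|\ell(x)\|\le\frac{\mu(x)+\mu(\bar x)}2+\|\xi\|.
\label{eq:pointwise}
\end{equation}
Choose a sign $b$ with $b\,\theta_1(0)=-|\theta_1(0)|$, and let $\operatorname{avg}$ be the uniform average over the half-cube $\{x:x(0)=b\}$. This half-cube is invariant under $x\mapsto\bar x$, and $\operatorname{avg}\mu(x)=1+b\,\theta_1(0)$. So \eqref{eq:pointwise} yields
\begin{equation}
\operatorname{avg}\|\ell(x)\|\le1-|\theta_1(0)|+\|\xi\|.
\label{eq:upper}
\end{equation}

\emph{Step 3: orthogonal increments.} Write $\ell=\sum_{j=1}^J\ell_j$, where $\ell_j(x)=\sum_{a=1}^J(\theta_{j+1}(a)-\theta_j(a))x(a)$. For fixed $x$ these are martingale increments, so they are orthogonal given $Q_1$. Since $x(j)=\pm1$,
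\begin{equation}
\|\ell(x)\|=\Big(\sum_{j=1}^J\|x(j)\ell_j(x)\|^2\Big)^{1/2}.
\end{equation}
The right side is a norm of the tuple $(x(j)\ell_j(x))_{j\in[J]}$, and $\operatorname{avg}\,x(j)\ell_j(x)=\theta_{j+1}(j)-\theta_j(j)$. By convexity of this norm and \eqref{eq:upper},
\begin{equation}
|\theta_1(0)|+\Big(\sum_{j=1}^J\|\theta_{j+1}(j)-\theta_j(j)\|^2\Big)^{1/2}\le1+\|\xi\|.
\end{equation}
Square this inequality, discard the non-negative cross term on the left, and average over $Q_1$. Using $\EX(\theta_1(0)-\theta_0(0))^2\le\EX\theta_1(0)^2$, we obtain
\begin{equation}
\sum_{j=0}^J\EX\big(\theta_{j+1}(j)-\theta_j(j)\big)^2\le\EX(1+\|\xi\|)^2\le\big(1+q\sqrt{2\delta}\big)^2.
\end{equation}
By orthogonality, $v_j(j)=\EX(\theta_{j+1}(j)-\theta_j(j))^2+v_{j+1}(j)$. The last term is zero for $j=J$. For $j<J$ it is at most $2q\delta$ by \eqref{eq:visible}, since $\{j\}\notin\cN_{j+1}$. This proves \eqref{eq:budget}.

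\emph{Step 4: the main channel.} Let $\rho_A=\prod_{a\in A}\rho_a$. Because $q\,p(y|x)=\prod_a(1+\rho_ax(a)y(a))\ge\beta$, we have
\begin{equation}
q\Pr\{Y=y|Q_j\}=\sum_A\rho_A\theta_j(A)\chi_A(y)\ge\beta,\qquad 0\le j\le J+1.
\end{equation}
For $f,f'\ge\beta$, Taylor's theorem gives $f\log(f/f')-f+f'\le(f-f')^2/(2\beta)$. Apply this to the conditional laws of $Y$ given $W$ and given $Q_j$, and use Parseval's identity. The result is
\begin{equation}
I(W;Y|Q_j)\le\frac1{2\beta}\sum_{A\ne\emptyset}\rho_A^2v_j(A).
\end{equation}
In this sum, $A=\{j\}$ contributes $\rho_j^2v_j(j)$. The sets $\{a\}$ with $a>j$ contribute at most $J\eta^2\rho_j^2$. The sets $\{a\}$ with $a<j$ contribute at most $2q\delta\rho^2$, by \eqref{eq:visible}. The sets with $|A|\ge2$ contribute at most $q\rho^4$. This proves \eqref{eq:bob}.
\end{proof}

\subsubsection{Auxiliary Random Variables}
Fix $\eta,\delta\in(0,1)$, let $\gamma$ be given by Lemma~\ref{lem:sampling}, and let $\rho$ satisfy $3q\rho^2\le\gamma$. Consider a sequence of digital codes that achieves $r$. By \eqref{eq:rd}, $n\ge k-o(k)$ and $r\ge1$. This already proves \eqref{eq:converse} if $R_k\ge C$, so assume that $R_k<C$.

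Let $\tilde Y^n$ be obtained by sending the same $X^n$ through an independent copy of the main channel, and put $G=(M,K,\tilde Y^n)$. Since $M$ is produced by the encoder, we have $G\to X^n\to(Y^n,Z_J^n)$, and $(M,K,\tilde Y^n)$ has the same law as $(M,K,Y^n)$. By \eqref{eq:fano} and \eqref{eq:ca}, for all small $\epsilon$,
\begin{equation}
I(G;X^n)\le I(\tilde Y^n;X^n)+H(K)+H(M|\tilde Y^n,K)\le nC+kR_k+o(k)\le3nC\le\gamma n.
\end{equation}
Also $n\ge1/\gamma$ for small $\epsilon$. Relabel time at random, for $\tilde Y^n$ as well, and take $t$, $W$ and $Q_1,\dots,Q_J$ from Lemma~\ref{lem:sampling}. Put $Q_0=\pi$ and $Q_{J+1}=W$. Each $Q_j$ is a function of $Q_{j+1}$, and $W\to X_n\to(Y_n,Z_{J,n})$ because $t<n$. Thus Lemma~\ref{lem:budget} applies to the symbols at time $n$.

\subsubsection{Rate and Equivocation Bounds}
Let $\phi_0=1$ and $\phi_j=[1-(L_j+R_k)/c_j]^+$ for $j\in[J]$. For $0\le j\le J$, \eqref{eq:rd} and \eqref{eq:fano} give
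\begin{align}
kc_j&\le I(T_j^k;M)+o(k)\le I(T_j^k;K,Q_j)+H(M|K,Q_j)+o(k)\nonumber\\
&\le I(T_j^k;K,Q_j)+I(M,K;Y^n|Q_j)+o(k).
\end{align}
The term $I(T_j^k;K,Q_j)$ is zero for $j=0$. For $j\in[J]$ it is at most $k(L_j+R_k)+o(k)$, because $Q_j$ is computed from the output of eavesdropper $j$ and the independent permutation $\pi$. Hence
\begin{equation}
kc_j\phi_j\le I(M,K;Y^n|Q_j)+o(k),\qquad0\le j\le J.
\label{eq:need}
\end{equation}
The right side is bounded in single-letter form as follows:
\begin{align}
I(M,K;Y^n|Q_j)&\le\sum_{i=1}^nI(M,K,Y^{i-1};Y_i|Q_j)
\overset{(a)}{=}\sum_{i=1}^nI(M,K,\tilde Y^{i-1};Y_i|Q_j)\nonumber\\
&\overset{(b)}{\le}\sum_{i=1}^nI(W;Y_i|Q_j)
\overset{(c)}{\le}n\big[I(W;Y_n|Q_j)+\delta C\big].
\label{eq:single}
\end{align}
Here (a) holds because the main-channel noise is memoryless and independent of $(M,K,X^n,Q_j)$, so replacing $Y^{i-1}$ by $\tilde Y^{i-1}$ does not change the joint law. Step (b) holds because $(M,K,\tilde Y^{i-1})$ is a function of $W$. For (c), each of the $t\le\delta n$ terms with $i\le t$ is at most $C$, since $W\to X_i\to Y_i$. Each term with $i>t$ equals the term with $i=n$, by exchanging $\pi(i)$ and $\pi(n)$.

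\subsubsection{Choice of Parameters}
Combine \eqref{eq:need}, \eqref{eq:single} and \eqref{eq:bob}, and divide by $kc_j$. Since $c_j\ge\rho_j^2/2\ge\rho^2\eta^{2J}/2$ and $C\le q\rho^2$, we get
\begin{equation}
\phi_j\le\frac n{k\beta}\Big[v_j(j)+J\eta^2+q\eta^{-2J}(4\delta+\rho^2)\Big]+o(1).
\end{equation}
Sum over $j$, apply \eqref{eq:budget}, and let $\epsilon\to0$:
\begin{equation}
\sum_{j=0}^J\phi_j\le r\cdot\frac{(1+q\sqrt{2\delta})^2+2Jq\delta+(J+1)\big[J\eta^2+q\eta^{-2J}(4\delta+\rho^2)\big]}{(1-\rho)^{J+1}}.
\end{equation}
Choose first $\eta$, then $\delta$, and finally $\rho$ so small that $3q\rho^2\le\gamma$ and the fraction is at most $1+\zeta/(J+1)$. These choices depend only on $J$ and $\zeta$. Since $\sum_j\phi_j\le J+1$, it follows that $r\ge\sum_j\phi_j-\zeta$, which is \eqref{eq:converse}. \hfill$\square$

\section{Achievability Scheme}
\label{sec:direct}

\begin{theorem}[Achievability]
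\label{thm:direct}
Consider any instance on a secrecy graph $\G$.
\begin{enumerate}
\item[(a)] If $r$ is achievable, then $(1+\tau(\G))r$ is achievable by separated codes.
\item[(b)] If $r$ is achievable by digital codes, then it is achievable by separated codes.
\end{enumerate}
\end{theorem}

The key rate, the distortion levels and the equivocation thresholds are part of the instance and are not changed. Theorem~\ref{thm:main}(a) follows at once.

The scheme is assembled from \emph{blocks}. A block $u$ is a finite r.v.\ $W_u$ together with a kernel from $W_u$ to $n_u$ channel inputs. Its \emph{rate} is $I(W_u;Y^{n_u})$, and its \emph{advantage} over eavesdropper $j$ is $I(W_u;Y^{n_u})-I(W_u;Z_j^{n_u})$. The next lemma says that the rates of the blocks add, and that each eavesdropper can be opposed by the block that suits her best, for all attributes at once.

\begin{lemma}[Separated Codes from Blocks]
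\label{lem:blocks}
Let $\hat V$ be generated from $V$ by a test channel, so that $(T_1,\dots,T_m)\to V\to\hat V$, and let $\cK$ be a finite set. Take finitely many blocks whose rates sum to more than $I(V;\hat V)$. Let $\Gamma_j$ be the positive part of their largest advantage over eavesdropper $j$. Then, for every $\epsilon>0$ and all large $N$, there is a separated code for $N$ source symbols, with $n'=N\sum_un_u$ channel uses and key alphabet $\cK^N$, whose channel decoding error is at most $\epsilon$, whose distortions are at most $\EX d_l(V,\hat V)+\epsilon$, and which satisfies
\begin{equation}
\frac1NI(T_a^N;Z_j^{n'})\le\big[I(T_a;\hat V)-\log|\cK|-\Gamma_j\big]^++\epsilon\qquad\text{for all }a,j.
\label{eq:blocks}
\end{equation}
\end{lemma}

\begin{remark}
For one block and one eavesdropper, \eqref{eq:blocks} is the inner bound of \cite[Theorem 2]{kozlov2026}, which is obtained there with key-dependent source codebooks. Our proof also uses the likelihood encoder \cite{song2016}, and it bounds the leakage by a Jensen argument familiar from channel resolvability \cite{hayashi2006,hou2013}.
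\end{remark}

\subsection{Proof of Lemma~\ref{lem:blocks}}

\subsubsection{Codebook Generation}
Add an empty block, with $n_u=0$ and constant $W_u$, so that each $\Gamma_j$ is the advantage of some block. Put $R_u=\lambda I(W_u;Y^{n_u})$, with $\lambda<1$ so close to $1$ that
\begin{equation}
\sum_uR_u>I(V;\hat V),\qquad R_u\ge I(W_u;Y^{n_u})-\epsilon/2\quad\text{for all }u.
\label{eq:rates}
\end{equation}
Let $\cB_u$ have $\lceil e^{NR_u}\rceil$ elements, and let $\cB=\prod_u\cB_u$. Draw the following objects independently and reveal them to all parties:
\begin{itemize}
\item source codewords $\hat v^N(b)$, $b\in\cB$, with i.i.d.\ entries from $p_{\hat V}$;
\item for each block $u$, channel codewords $w_u^N(\psi)$, $\psi\in\cB_u$, with i.i.d.\ entries from $p_{W_u}$;
\item for each key value $\kappa\in\cK^N$, a uniform permutation $\sigma_\kappa$ of $\cB$.
\end{itemize}

\subsubsection{Source Encoding, Encryption and Channel Encoding}
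We first define an idealised law $\mathsf Q$. Under $\mathsf Q$, the index $B$ and the key $K$ are independent and uniform, and the source sequence is generated from $\hat v^N(B)$ through the memoryless channel $p_{V,T_1,\dots,T_m|\hat V}$. The cipher forms $\Psi=\sigma_K(B)$, with components $\Psi_u\in\cB_u$. For each $u$, the channel encoder passes the $N$ letters of $w_u^N(\Psi_u)$ independently through the kernel of block $u$ and transmits the result.

The actual source encoder draws $B$ from $\mathsf Q(b|v^N)$, defined arbitrarily if $\mathsf Q(v^N)=0$, and the remaining steps are as above. Call the resulting law $\mathsf P$. The two laws have the same conditional distribution given $V^N$. By \eqref{eq:rates} and Lemma~\ref{lem:soft}, the total variation distance between $\mathsf P$ and $\mathsf Q$ therefore tends to zero in probability over the random code.

\subsubsection{Decoding and Distortion Analysis}
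The receiver decodes each $\Psi_u$ from its own block and outputs $\hat v^N(\sigma_K^{-1}(\hat\Psi))$. Under $\mathsf Q$, the index $\Psi$ is uniform. For each $u$, either $R_u<I(W_u;Y^{n_u})$ or $|\cB_u|=1$, so the expected decoding error tends to zero by the random coding proof of the channel coding theorem. Averaged over the code, $(V^N,\hat v^N(B))$ is i.i.d.\ with law $p_{V,\hat V}$ under $\mathsf Q$, so its block distortions converge in $L^1$ to $\EX d_l(V,\hat V)$. The distortions are bounded. Hence, with probability tending to one, the code meets the error and distortion requirements under $\mathsf P$.

\subsubsection{Equivocation Analysis}
Fix $a$ and $j$, and let $u$ be a block with advantage $\Gamma_j$ over eavesdropper $j$. Write $\mathbf T=T_a^N$. Let $\mathbf Z$ be her output during block $u$, and let $\Psi'$ consist of the components of $\Psi$ other than $\Psi_u$. Her remaining outputs are generated from $\Psi'$ with independent noise, so it suffices to bound $I_{\mathsf Q}(\mathbf T;\mathbf Z,\Psi')$.

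Let $p(\mathbf t)$ and $p(\mathbf z)$ be the $N$-fold products of the laws of $T_a$ and of the output $Z_j^{n_u}$ of block $u$. Define
\begin{equation}
f_b=\frac{p(\mathbf T|\hat v^N(b))}{p(\mathbf T)}\quad(b\in\cB),\qquad
g_\psi=\frac{p(\mathbf Z|w_u^N(\psi))}{p(\mathbf Z)}\quad(\psi\in\cB_u).
\end{equation}
Mutual information is at most the divergence from any product law. Taking the product of $p(\mathbf t)$, $p(\mathbf z)$ and the uniform law of $\Psi'$ gives $I_{\mathsf Q}(\mathbf T;\mathbf Z,\Psi')\le\EX_{\mathsf Q}\log\Phi$, where
\begin{equation}
\Phi=\frac1{|\cK|^N|\cB_u|}\sum_{\kappa\in\cK^N}\sum_{b\in\cB}\mathbb I\{\sigma_\kappa(b)'=\Psi'\}\,f_b\,g_{\sigma_\kappa(b)_u}.
\label{eq:Phi}
\end{equation}

Now include the code in the randomness. Condition on $B$, $K$, the permutation $\sigma_K$, the codewords $\hat v^N(B)$ and $w_u^N(\Psi_u)$, and on $\mathbf T$ and $\mathbf Z$. This fixes $f=f_B$ and $g=g_{\Psi_u}$. All other codewords and permutations keep their independent laws, so every other $f_b$ and $g_\psi$ has conditional mean $1$. In particular, $|\cB_u|^{-1}\sum_\psi g_\psi$ has conditional mean at most $\bar g=1+g/|\cB_u|$. We split \eqref{eq:Phi} into three parts.
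\begin{enumerate}
\item The term $(\kappa,b)=(K,B)$ equals $fg/(|\cK|^N|\cB_u|)$.
\item In the terms with $b=B$ and $\kappa\ne K$, the index $\sigma_\kappa(B)$ is uniform on $\cB$. Their total conditional mean is at most $f\bar g/|\cB|$.
\item In the terms with $b\ne B$, the factor $f_b$ is independent of the other factors and averages to $1$. For each $\kappa$, every $g_\psi$ occurs at most once, because $\sigma_\kappa$ is a permutation. The total conditional mean of these terms is at most $\bar g$.
\end{enumerate}
The conditional mean of $\Phi$ is therefore at most
\begin{equation}
\bar\Phi=\frac{fg}{|\cK|^N|\cB_u|}+\Big(1+\frac f{|\cB|}\Big)\Big(1+\frac g{|\cB_u|}\Big).
\end{equation}

Averaged over the code, $N^{-1}\log f$ and $N^{-1}\log g$ are averages of bounded i.i.d.\ r.v.s, with means $I(T_a;\hat V)$ and $I(W_u;Z_j^{n_u})$. By data processing and \eqref{eq:rates}, we have $I(T_a;\hat V)<\sum_{u'}R_{u'}$ and $I(W_u;Z_j^{n_u})-R_u\le\epsilon/2-\Gamma_j\le\epsilon/2$. Thus $N^{-1}\log\bar\Phi$ is bounded and converges in probability to a constant that is at most
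\begin{equation}
\omega=\big[I(T_a;\hat V)-\log|\cK|-\Gamma_j\big]^++\epsilon/2.
\end{equation}
Jensen's inequality now gives $\EX\log(1+e^{-N\omega}\Phi)\le\EX\log(1+e^{-N\omega}\bar\Phi)=o(N)$. We also have $\log\Phi\le N\omega+\log(1+e^{-N\omega}\Phi)$, and the last term is non-negative. By Markov's inequality, the leakage under $\mathsf Q$ is at most $N\omega+o(N)$ with probability tending to one over the code. By Lemma~\ref{lem:continuity}, the same holds under $\mathsf P$.

There are finitely many requirements, and each holds with probability tending to one. Hence some code meets them all. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:direct}}
Take a $(k,n)$ code as in Definition~\ref{def:achievable}. We apply Lemma~\ref{lem:blocks} to the super-source whose letters are $(V^k,T_1^k,\dots,T_m^k)$. The test channel is the end-to-end law $p(\hat v^k|v^k)$ of the given code, and $\cK$ is its key alphabet. The resulting separated code has the same key rate and, up to $\epsilon$, the same distortions. For $(a,j)\in\cE$ define the \emph{demand}
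\begin{equation}
s_{aj}=I(T_a^k;\hat V^k)-\log|\cK|-k(L_{aj}+\epsilon).
\end{equation}
If $\Gamma_j\ge s_{aj}$, then by \eqref{eq:blocks} the leakage on the edge $(a,j)$ is at most $L_{aj}+2\epsilon$ per source symbol. It remains to find blocks that have enough total rate and meet all demands.

\subsubsection{Blocks from the Joint Code}
Let $W_0=(V^k,K)$ and $W_a=(T_a^k,K)$ for $a\in[m]$. Make each of them a block of length $n$, using as kernel the conditional law of $X^n$ in the given code. Operationally, block $a$ runs the joint encoder on a dummy source and a dummy key, and it treats everything in the dummy source except attribute $a$ as artificial noise.

Since the key is independent of the source, $I(W_a;Y^n)\ge I(T_a^k;Y^n|K)\ge I(T_a^k;\hat V^k)$. In the same way, $I(W_0;Y^n)\ge I(V^k;\hat V^k)$. Also $I(W_a;Z_j^n)\le I(T_a^k;Z_j^n)+\log|\cK|$. With \eqref{eq:secrecy}, this gives
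\begin{equation}
I(W_a;Y^n)-I(W_a;Z_j^n)\ge s_{aj}\qquad\text{for all }(a,j)\in\cE.
\label{eq:advantage}
\end{equation}

\subsubsection{Selection of Blocks}
For each eavesdropper $j$ that has an edge, let $s_j=\max\{s_{aj}:(a,j)\in\cE\}$. Say that attribute $a$ \emph{serves} $j$ if $(a,j)\in\cE$ and $s_{aj}=s_j$. Visit these eavesdroppers in order of non-increasing $s_j$. Whenever no attribute selected so far serves the current eavesdropper, select one that does.

Let $(a_1,j_1),\dots,(a_t,j_t)$ be the selected attributes, paired with the eavesdroppers that caused their selection, in order. By construction the $a_i$ are distinct, and so are the $j_i$. Suppose that $(a_i,j_{i'})\in\cF$ for some $i<i'$. Then $L_{a_ij_{i'}}=0\le L_{a_ij_i}$, so
\begin{equation}
s_{a_ij_{i'}}\ge s_{a_ij_i}=s_{j_i}\ge s_{j_{i'}}.
\end{equation}
Thus $a_i$ serves $j_{i'}$, which contradicts the selection of $a_{i'}$. Hence \eqref{eq:triangular} holds, and $t\le\tau(\G)$.

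Use the blocks $W_0,W_{a_1},\dots,W_{a_t}$, and one further block that consists of a single channel use with a capacity-achieving input. Their rates sum to at least $I(V^k;\hat V^k)+C>I(V^k;\hat V^k)$. By \eqref{eq:advantage}, $\Gamma_j\ge s_j\ge s_{aj}$ on every edge. The bandwidth is
\begin{equation}
\frac{(1+t)n+1}{k}\le(1+\tau(\G))(r+\epsilon)+\epsilon.
\end{equation}
Letting $\epsilon\to0$ proves part (a).

\subsubsection{Digital Codes}
If the given code is digital, use the block $W=(M,K)$ of length $n$, again with the conditional law of $X^n$ as kernel. This block reproduces the joint law of $W$ and the channel outputs, because $M$ is produced by the encoder. By \eqref{eq:fano}, its rate satisfies
\begin{equation}
I(W;Y^n)\ge H(M|K)-o(k)\ge I(V^k;M|K)-o(k)\ge I(V^k;\hat V^k)-o(k).
\end{equation}
For $(a,j)\in\cE$, its advantage over eavesdropper $j$ is
\begin{equation}
H(W|Z_j^n)-H(W|Y^n)\ge I(T_a^k;M)-I(T_a^k;Z_j^n)-\log|\cK|-o(k)\ge s_{aj}-o(k).
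\end{equation}
A further block of $o(k)$ channel uses with capacity-achieving inputs makes the total rate exceed $I(V^k;\hat V^k)$. Lemma~\ref{lem:blocks} then gives separated codes with bandwidth at most $r+o(1)$ and leakages at most $L_{aj}+o(1)$. This proves part (b). \hfill$\square$

\section{Special Cases: One and Several Eavesdroppers}
\label{sec:special}

\subsection{The Two-Component Semantic Source}
The finite-alphabet model of \cite{kozlov2025} has one eavesdropper and the three attributes $S$, $U$ and $(S,U)$. The encoder observes $V=U$ in Case 1 and $V=(S,U)$ in Case 2.

\begin{corollary}
\label{cor:two}
In both cases $\rsep\le2r^*$ for every source and every wiretap channel with $C>0$. The constant $2$ cannot be reduced in either case, even with a four-letter channel input, $R_k=0$, $\Delta_s=\Delta_{su}=H(S)$ and $\Delta_u=0$.
\end{corollary}

\begin{proof}
With one eavesdropper $\tau(\G)=1$, which gives the upper bound. For sharpness take the parity system with $J=1$, $U=V$ and $S=V(1)$. Let $d_s$ and $d_u$ be the Hamming distortions of coordinates $1$ and $0$. Since $S$ is a function of $U$, Cases 1 and 2 coincide. Uncoded transmission makes $S^k$ independent of $Z_1^k$, which meets all three equivocation constraints, so $r^*=1$. Theorem~\ref{thm:converse} gives $\rsep\ge2-\zeta$.
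\end{proof}

These thresholds describe the regime of full secrecy for the semantic part alone, which is the motivating regime in \cite{kozlov2025}.

\subsection{Partial and Full Secrecy}
A matching is \emph{uniquely restricted} if it is the only perfect matching of the subgraph induced by its vertices \cite{golumbic2001}.

\begin{corollary}
\label{cor:graphs}
With arbitrary equivocation thresholds ($\cF=\emptyset$), the price of separation is one plus the maximum size of a matching in $\cE$. With full secrecy on every edge ($\cF=\cE$), it is one plus the maximum size of a uniquely restricted matching in $\cE$.
\end{corollary}

\begin{proof}
For $\cF=\emptyset$, condition \eqref{eq:triangular} is void. For $\cF=\cE$, take a matching and draw an arc from its edge $(a,j)$ to another of its edges $(a',j')$ whenever $(a,j')\in\cE$. The matching can be ordered so that \eqref{eq:triangular} holds exactly when there is no directed cycle. A directed cycle exists exactly when the same vertices have a second perfect matching.
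\end{proof}

For example, suppose that the eavesdropper's channel is known only to be one of $J$ candidates, and that $m$ attributes are protected against each. The graph is complete bipartite, so the price is $1+\min\{m,J\}$ for arbitrary thresholds and $2$ for full secrecy. Suppose instead that there are $J$ clearance levels, and attribute $a\in[J]$ must be fully hidden from eavesdroppers $1,\dots,a$. Then the price is $J+1$.

\subsection{Constraints That Carry No Price}
Call an edge $(a,j)$ \emph{free} if $V$ is a function of $T_a$, or if $Y$ is less noisy than $Z_j$. The latter means that $I(W;Y)\ge I(W;Z_j)$ whenever $W\to X\to(Y,Z_j)$.

\begin{corollary}
Theorem~\ref{thm:main}(a) remains true if the free edges are deleted before $\tau$ is computed, with $\tau=0$ if no edge is left. In particular, $\rsep=r^*$ if all edges are free.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:direct} we have $W_a\to W_0\to X^n$. Hence the advantage of $W_0$ over eavesdropper $j$ exceeds that of $W_a$ by $I(W_0;Y^n|W_a)-I(W_0;Z_j^n|W_a)$. This difference is zero if $V$ is a function of $T_a$. It is non-negative if $Y$ is less noisy than $Z_j$, since that order extends to $n$ channel uses by the Csisz\'ar--K\"orner identity \cite[Lemma 17.12]{csiszar2011}. So the block $W_0$ already meets the demand of every free edge, and the selection step needs only the other edges.
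\end{proof}

A loss can therefore occur only when an attribute that does not determine the encoder's input is protected from an eavesdropper whom the legitimate receiver does not dominate in the less noisy order. This explains why no loss appears in the classical setting of \cite{yamamoto1997} or on the less noisy channels of \cite{kozlov2026}.

\subsection{Trading Key for Bandwidth}
For the constraints of Theorem~\ref{thm:converse}, bound \eqref{eq:converse} is exact to within $\zeta$. To see this, apply Lemma~\ref{lem:blocks} to super-letters of length $k$, with the main channel as test channel. Use one capacity-achieving block of length $k+1$. For each $j\in[J]$, add a block of length $\lceil k\phi_j\rceil$ with uniform inputs, whose r.v.\ $W_j$ is coordinate $j$ of those inputs. Its advantage over eavesdropper $j$ is at least $k\phi_jc_j$. Letting $k\to\infty$ shows that separated codes achieve $1+\sum_{j=1}^J\phi_j$.

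At the optimal bandwidth $r=1$, \eqref{eq:converse} forces $L_j+R_k\ge(1-\zeta)c_j$ for every $j$. A digital system must then encrypt or leak almost all the information about $T_j$ that the receiver needs. Uncoded transmission uses no key and leaks none of it.

\section{Concluding Remarks}
\label{sec:conclusion}
For finite-alphabet memoryless systems with one legitimate receiver and no side information, the worst-case bandwidth price of separating source coding, encryption and channel coding is $1+\tau(\G)$. It equals $2$ in the model of \cite{kozlov2025} and $J+1$ for $J$ clearance levels. No additional key is needed to stay within this price. Joint optimisation of digital modules recovers none of the loss, so any gain over separation must come from a reconstruction that the encoder cannot predict.

The result is a worst-case statement, and it does not give the rate-distortion-equivocation region of every individual instance. The extremal systems have a weak main channel and distortions close to $1/2$. It remains to find the price at a prescribed high fidelity and for Gaussian sources over fading channels.

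\end{document}
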